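\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{teo}{Theorem}[section]
\newtheorem{proposition}[teo]{Proposition}
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathsf d}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\OO}{\mathcal O}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fm}{\mathfrak m}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Non-uniform stabilization on surfaces]{The defocusing Schr\"odinger equation on compact surfaces: Non-uniform stabilization under geometric control}
\author{Claude}
\date{Autonomous unpublished manuscript}

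\begin{abstract}
For the defocusing Schr\"odinger equation on a compact surface, damped by the feedback $a(1-\Delta_g)^{-1}a\,\partial_tu$, the \textit{Geometric Control Condition} gives exponential decay on each ball of the energy space. We show that, in general, the decay time admits no polynomial bound in the radius of the ball. For each odd power nonlinearity we construct a smooth, non-flat metric on the two-dimensional torus and a damped annulus meeting every geodesic, with the following property. Along a sequence $R_n\to\infty$, some solutions of norm $R_n$ lose at most the fraction $R_n^{-n}$ of their energy up to time $R_n^{\,n}$. These solutions stay close to a transonic steady flow which keeps itself away from the damping. The result concerns the usual Laplacian; higher orders are not treated.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Presentation of the model}
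Capistrano-Filho and Pampu \cite{CP} study control and stabilization for the defocusing equation
\[
i\partial_tu+(-\Delta_g)^{\sigma/2}u+P'(|u|^2)u=0,\qquad\sigma\ge2,
\]
on a closed manifold $(M,g)$ of dimension $d<[\sigma]+1$. We consider the basic case $\sigma=d=2$, with $P'(r)=1+r^k$ and $k\ge1$ an integer. Given a real function $a\in C^\infty(M)$, the damped equation is
\begin{equation}\label{eq}
i\partial_tu-\Delta_gu+(1+|u|^{2k})u+\Gamma\partial_tu=0,\qquad\Gamma=a(1-\Delta_g)^{-1}a.
\end{equation}
The feedback is printed with the opposite sign in \cite{CP}. We take the dissipative sign, so that \eqref{eq} is the complex conjugate of the equation in \cite{DGL,Lo}. The energy satisfies
\begin{equation}\label{energy}
E(u)=\int_M|\nabla u|^2+|u|^2+\frac{|u|^{2k+2}}{k+1},\qquad
\frac{d}{dt}E(u)=-2\langle\Gamma\partial_tu,\partial_tu\rangle .
\end{equation}

\subsection{Setting of the problem}
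Let $\omega=\{a\neq0\}$ and consider the geometric control condition:

\smallskip\noindent
$(\mathcal A)$ there is $T_0$ such that every unit speed geodesic meets $\omega$ before time $T_0$.
\smallskip

\noindent Under $(\mathcal A)$ and a unique continuation assumption $(\mathcal B)$, \cite[Theorem 1.1]{CP} states that
\begin{equation}\label{decay}
\|u(t)\|_{H^1}\le C(R)e^{-\gamma(R)t}\|u(0)\|_{H^1}\qquad\text{if }\|u(0)\|_{H^1}\le R.
\end{equation}
It is derived from an observability inequality for the same solutions,
\begin{equation}\label{obs}
E(u(0))\le C_{\rm obs}(R,T)\int_0^T\langle\Gamma\partial_tu,\partial_tu\rangle\,dt .
\end{equation}
The proof is by contradiction and says nothing about the dependence on $R$. Problem $\mathcal C$ of \cite{CP} asks what can be obtained from $(\mathcal A)$ alone. We address the quantitative side of that question.

\smallskip\noindent
\textbf{Uniform stabilization problem:} Under $(\mathcal A)$, can the constants in \eqref{decay} and \eqref{obs} be taken independent of $R$, or at least polynomial in $R$?

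\subsection{State of the art}
Estimate \eqref{decay} on surfaces goes back to Dehman, G\'erard and Lebeau \cite{DGL}. Laurent \cite{La} treated some manifolds of dimension three. Loyola \cite[Theorem 1.6]{Lo} removed the unique continuation assumption: on every compact surface, $(\mathcal A)$ implies \eqref{decay} for each $R$. In all these results the constants depend on $R$.

The same issue is familiar for defocusing waves. There Zuazua \cite{Zu} obtained decay independent of the data in multiplier geometries, whereas the microlocal method of Dehman, Lebeau and Zuazua \cite{DLZ} gives decay on bounded sets.

On the negative side, Filippas, Laurent and L\'eautaud \cite{FLL} showed that $(\mathcal A)$ does not imply unique continuation for linear Schr\"odinger equations in dimension two. Their potentials are complex, depend on time, and are built together with the solution. In \eqref{eq} the potential must be $1+|u|^{2k}$, and by \cite{Lo} no nonzero solution is exactly invisible from $\omega$.

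\subsection{Main results}
The answer to the problem is negative.

\begin{teo}[Self-trapping]\label{main}
Let $k\ge1$ and $M=\mathbb T^2$. There is an open annulus $\omega\subset M$ with the following property. For every real $a\in C^\infty(M)$ vanishing outside $\omega$, there is a $C^\infty$ metric $g$ such that $\omega$ satisfies $(\mathcal A)$ and, for every $n\ge1$, equation \eqref{eq} has a solution $u_n\in C([0,R_n^{\,n}];H^2(M))$ with $R_n=\|u_n(0)\|_{H^1}>n$ and
\begin{equation}\label{trap}
E\big(u_n(R_n^{\,n})\big)>(1-R_n^{-n})E(u_n(0)),\qquad\|u_n(R_n^{\,n})\|_{H^1}>R_n/2 .
\end{equation}
\end{teo}

Inserting these solutions in \eqref{decay} and \eqref{obs}, and using \eqref{energy}, we get the following bounds.

\begin{cor}[Lower bounds]\label{coro}
In Theorem \ref{main} take $a$ with $\{a\ne0\}=\omega$. Any constants for which \eqref{decay} and \eqref{obs} hold satisfy
\[
2C(R_n)\ge\exp\big(\gamma(R_n)R_n^{\,n}\big),\qquad
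C_{\rm obs}(R_n,T)\ge R_n^{\,n}\quad\text{for }0<T\le R_n^{\,n}.
\]
In particular, if $\gamma$ is independent of $R$, then $C(R)$ is not $O(\exp R^N)$ for any $N$.
\end{cor}

\begin{rem}
We do not claim that the example satisfies $(\mathcal B)$. Estimate \eqref{decay} holds for it by \cite{Lo}. The metric is obtained by a Baire argument, and the bounds are proved along a sequence of radii only. Two is the smallest dimension in which such an example can exist; see Section \ref{sec6}.
\end{rem}

\subsection{Heuristic and structure of the paper}
A large standing wave is described, to first order, by a steady compressible potential flow. Its streamlines are bent by the pressure, so they can avoid a set which meets every geodesic. We start from a fluid rotating on the round sphere, with vacuum around the poles. We perturb the metric in the subsonic zone so that a steady flow survives, while every geodesic drifts into the vacuum. The two polar caps are replaced by a neck, which gives a torus.

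Near the vacuum the flow is supersonic, and the linearized problem has small divisors. We avoid them by adjusting two parameters of the metric, one for the low angular modes and one for the high modes. We never prove that the wave is stable. Instead, we solve the damped equation with an error so small that no instability has time to act.

Several ideas are borrowed. Averaging over great circles is classical, and its use to obtain observability from small sets is due to Maci\`a and Rivi\`ere \cite{MR,Ma}. The layer at the vacuum boundary is the one studied, for the cubic equation, in \cite{GP,KS}. Avoiding resonances by moving eigenvalues follows Malchiodi and Montenegro \cite{MM}. The final iteration is of the type introduced by Neishtadt \cite{Ne}.

\smallskip
-- Section \ref{sec2} describes the metrics and the reference wave.

-- Section \ref{sec3} corrects this wave to any order.

-- Section \ref{sec4} inverts the linearized operator, damping included.

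-- Section \ref{sec5} proves Theorem \ref{main}, and Section \ref{sec6} lists some open problems.

\section{Preliminaries}\label{sec2}
\subsection{A family of metrics}
Let $M=(\R/2\pi\mathbb Z)_x\times(\R/\pi\mathbb Z)_s$, with $|s|\le\pi/2$. For a small $\kappa_0>0$ put
\[
\omega=\{\cos s<\kappa_0/2\},\qquad\Sigma=\{\cos s\ge3\kappa_0\},\qquad s_1=\arccos(2\kappa_0).
\]
Let $\bar v_*(s)$ be smooth and even, equal to $\kappa_0/\cos s$ where $\cos s\ge\kappa_0/3$, and at least $3$ elsewhere. Let $b\in C^\infty(M;\R)$ be supported in $\Sigma$, and let $\varepsilon>0$ be small.

Our parameters are triples $\theta=(\kappa,\bar v,\bar\beta)$, where $\kappa\in\R$ and $\bar v,\bar\beta$ are smooth even functions of $s$. They form a Fr\'echet space. For $\theta$ near $\theta_*=(\kappa_0,\bar v_*,\bar v_*^{-2})$ define
\begin{equation}\label{metric}
v=(1+\varepsilon b)\bar v,\quad
\vartheta=\Big(\frac{1-v^2}{1-\bar v^2}\Big)^{1/k},\quad
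\beta=\vartheta^2\bar\beta,\quad
g_\theta=\frac{\kappa^2dx^2+\beta^{-1}ds^2}{v^2},
\end{equation}
with $\vartheta=1$ outside $\Sigma$. The metric depends on $x$ only in $\Sigma$.

\begin{proposition}\label{geo}
One can choose $\kappa_0,b,\varepsilon$ and an open neighborhood $\Theta$ of $\theta_*$ so that, for all $\theta\in\Theta$:
\begin{itemize}
\item[(i)] $\omega$ satisfies $(\mathcal A)$ for $g_\theta$;
\item[(ii)] $\bar v-1$ has exactly one zero $s_e$ in $[0,\pi/2]$, this zero is simple, $s_e>s_1$, and $\bar v>3/2$ on $\overline\omega$;
\item[(iii)] the function $\hat q=k(1-v^2)/v^2$ satisfies $\hat q>5/2$ for $|s|\le s_1$, and
\begin{equation}\label{mean}
\min_x\int_{-s_e}^{s_e}(1-\bar v^2)^{1/k}\bar\beta^{-1/2}\Big(1-\frac2{\hat q}\Big)ds>0 .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
The conditions are open, so we take $\theta=\theta_*$. When $\varepsilon=0$, the positive term in \eqref{mean} is at least $c\kappa_0|\log\kappa_0|$ and the negative one is $O(\kappa_0)$. Hence (ii) and (iii) hold if $\kappa_0$, and then $\varepsilon$, are small. It remains to choose $b$ so that (i) holds.

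\smallskip\noindent\textbf{Step 1.} For an even $f\in C^\infty(S^2)$, let $F(\nu)$ be its mean over the great circle with normal $\nu$. By Funk's theorem, $f\mapsto F$ is a bijection of the even smooth functions. Its inverse is the finite part integral (see \cite{GGG})
\[
f(y)=-\frac1{4\pi}\,\mathrm{f.p.}\!\int_{S^2}\frac{F(\nu)}{(\nu\cdot y)^2}\,d\nu .
\]
We claim that $f$ can be chosen so that $f$ and $\nabla f$ vanish at the poles $\pm e_3$, and $|\nabla F(\nu)|\ge c|\nu_3|$.

Take a Morse function on $\R P^2$ and move its critical points onto $\{\nu_3=0\}$ by a diffeomorphism. Its lift $F$ satisfies the inequality. The inequality survives the addition of a $C^1$-small even function vanishing in a fixed small neighborhood of the critical points. For a unit vector $e\perp e_3$,
\[
\partial_ef(e_3)=\frac1{2\pi}\,\mathrm{f.p.}\!\int_{S^2}F(\nu)\,\frac{\nu\cdot e}{\nu_3^3}\,d\nu .
\]
This functional is unbounded on any $C^1$ ball of such additions. Indeed, it is of order $\lambda^{-1}$ on a symmetrized bump $\lambda\psi_1(\text{longitude})\psi_2(\nu_3/\lambda)$, as $\lambda\to0$. So the image of the ball under $F\mapsto\nabla f(e_3)$ is convex and lies in no half-plane. It is therefore the whole plane, and we can arrange $\nabla f(e_3)=0$. Subtracting a constant proves the claim.

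\smallskip\noindent\textbf{Step 2.} Regard $x$ as longitude and $s$ as latitude. Put $b=f\chi(\cos s/\kappa_0)$, where $\chi$ is smooth, $\chi=0$ on $(-\infty,3]$ and $\chi=1$ on $[4,\infty)$. On $M\setminus\omega$, the dual metric coincides with a perturbation of the round dual metric $|\xi|_0^2$ of $S^2$, namely
\[
|\xi|_0^2+2\varepsilon b\,\big(|\xi|_0^2-\mathsf M\,\xi_s^2\big)+O(\varepsilon^2),\qquad
\mathsf M=\frac{2\bar v_*^2}{k(1-\bar v_*^2)} .
\]
Let $\mathcal H(\nu)$ be the mean of $b(1-\mathsf M\xi_s^2)$ over the unit speed great circle with normal $\nu$. Since $f$ vanishes to second order at the poles, the gradient of $f-b$ is $O(\kappa_0)$. It is supported within $O(\kappa_0)$ of the poles. The gradient of $b\mathsf M\xi_s^2$ on the unit cotangent bundle is $O(\kappa_0^2/\cos s)$, and is supported over $\Sigma$. Integrating along great circles gives $\|\mathcal H-F\|_{C^1}\le C\kappa_0^2|\log\kappa_0|$. We fix $\kappa_0$ so small that $\mathcal H$ has no critical point in the two closed disks $\{|\nu_3|\ge\kappa_0/4\}$.

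By the Poincar\'e--Bendixson theorem and compactness, each trajectory of $\pm\nu\times\nabla\mathcal H$ leaves these disks within a bounded time. Along a perturbed geodesic, the derivative of the angular momentum about an axis is, up to sign, the derivative of the Hamiltonian under rotation about that axis. So the averaged equation for the normalized angular momentum is $\dot\nu=\pm\varepsilon\,\nu\times\nabla\mathcal H(\nu)$. By the averaging theorem for periodic flows \cite{SVM}, the true and averaged motions differ by $O(\varepsilon)$ for times $O(1/\varepsilon)$. Thus, for small $\varepsilon$, every geodesic reaches $|\nu_3|<\kappa_0/3$ within such a time. The minimum of $\cos s$ on a great circle is $|\nu_3|$, so the geodesic enters $\omega$ during its next turn.
\end{proof}

\subsection{The profile}
Until the end of Section \ref{sec51} we fix $a$, a point of $\Theta$ with components $\bar v,\bar\beta$, a short interval $I$ around its first component, and integers $J\ge5$ and $N$. We let $h>0$ be small and put
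\[
\delta=h^{2/3},\qquad K=h^{-\eta},\qquad\dd(s)=\delta+(1-\bar v^2)_+ .
\]
Multiplicative constants may depend on the fixed data, but not on $h$ or on the parameters $\kappa\in I$ and $\mu$ below. \emph{Exponents} denoted by $C$ depend at most on $k$. Only finitely many factors $K^C$ occur, and we fix $\eta>0$ so small that each is at most $h^{-1/20}$. We write $y=\OO(X)$ if $\sup|\partial_x^jy|\le C_jX$ for every $j$.

Let $\bar\Delta=\bar v^2\bar\beta^{1/2}\partial_s\bar\beta^{1/2}\partial_s$.

\begin{lemma}\label{profile}
There is an even positive solution $A(s)$ of
\begin{equation}\label{ode}
-h^2\bar\Delta A+(\bar v^2-1+A^{2k})A=0
\end{equation}
with $A^{2k}\le1-\min\bar v^2$ and the following properties:
\begin{itemize}
\item[(a)] $A^{2k}\le C\dd$ everywhere, and $A^{2k}\ge c\,\dd$ for $|s|\le s_e$;
\item[(b)] $h|A'|\le C\big(\delta+\big||s|-s_e\big|\big)^{1/2}A$;
\item[(c)] $A(s)\le Ce^{-c(s-s')/\delta}A(s')$ for $s_e\le s'\le s\le\pi/2$;
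\item[(d)] on compact subsets of $\{|s|<s_e\}$, $A^{2k}=1-\bar v^2+O(h^2)$ and $A',A''=O(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $A\ge0$ minimize the energy of \eqref{ode} among even functions. For small $h$ the minimum is negative, so $A>0$. Evaluating \eqref{ode} at a maximum gives the first bound.

For large $C$, the function $C\dd(s')^{1/2k}(1-(s-s')^2/\delta^2)^{-1/k}$ is a supersolution on $|s-s'|<\delta$. This gives the upper bound in (a). Hence $|h^2\bar\Delta A|\le C(\delta+||s|-s_e|)A$, and the rescaled Harnack inequality gives (b).

Let $l=s_e-|s'|\ge C_0\delta$, with $C_0$ large. Let $e$ be the first Dirichlet eigenfunction of $-h^2\bar\Delta$ on $|s-s'|<l/2$, with maximum $1$. Its eigenvalue is at most $Ch^2l^{-2}\le CC_0^{-3}l$. So $\lambda e$ is a strict subsolution for $0<\lambda^{2k}\le cl$. Increasing $\lambda$ from $0$ gives $A^{2k}(s')\ge cl$, and (b) extends the lower bound up to $s_e$.

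On $[s_e,\pi/2]$ we have $\bar\Delta A\ge0$ and $A'(\pi/2)=0$, so $A$ decreases. For $s\ge s_e+\delta$ we have $\bar\Delta A\ge c\delta^{-2}A$, hence $-A'(s)\ge c\delta^{-2}\int_s^{\pi/2}A$. Thus $A(s)\ge(1+c)A(s+2\delta)$ if $s+2\delta\le\pi/2$, which gives (c).

Finally, on compact subsets of $\{|s|<s_e\}$, the function $y=A-(1-\bar v^2)^{1/2k}$ solves $-h^2\bar\Delta y+c_hy=O(h^2)$ with $c_h(s)\ge c>0$. The maximum principle gives $y=O(h^2)$ on smaller sets. Then \eqref{ode} gives $\bar\Delta A=O(1)$, and (d) follows.
\end{proof}

Put
\[
\rho=\vartheta A^2,\qquad p=\rho\beta^{-1/2}=A^2\bar\beta^{-1/2},\qquad q=k\rho^k/v^2 .
\]
These functions do not depend on $\kappa$, and $p$ depends only on $s$. We have $q\le C\dd$ everywhere, $q\ge c\,\dd$ and $p\asymp\dd^{1/k}$ for $|s|\le s_e$, and $q>5/2$ for $|s|\le s_1$. From (a) and (c), for $0\le s'\le s$,
\begin{equation}\label{weights}
p(s)\le Cp(s'),\quad
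\int_s^{\pi/2}\frac p\dd\le Cp(s),\quad
\int_0^{s_e}\frac1p\le C|\log h|,\quad
\int_0^{\pi/2}\frac{p(s)}{\dd(s)}\Big(\int_0^s\frac1p\Big)ds\le C .
\end{equation}
In particular $\int_s^{\pi/2}p\le C\delta p(s)$ for $s\ge s_e-\delta$. Integrating by parts, we get $\int_{s'}^Spy^2\le C\delta^2\int_{s'}^Spy_s^2$ whenever $s'\ge s_e-\delta$ and $y(s')=0$. Apply this to $y$ cut off at scale $\delta$, and then to $y-y(s_e)$. For $s_e\le S\le\pi/2$ we obtain
\begin{equation}\label{hardy}
\int_{s_1}^Sp\,\dd\,y^2\le C\int_{s_1}^Sp\,(h^2y_s^2+qy^2),\qquad
\int_{s_e+K\delta}^{\pi/2}p\,y^2\le C\delta^2\int_0^{\pi/2}p\,(y_s^2+y^2).
\end{equation}
The same bounds hold for $s\le0$. The last integral in \eqref{weights} is the squared Hilbert--Schmidt norm of the embedding of $\{y(0)=0,\ \int py_s^2<\infty\}$ in $L^2(p/\dd)$. Hence
\begin{equation}\label{HS}
H^1(p\,ds)\hookrightarrow L^2(p\,\dd^{-1}ds)\quad\text{has bounded Hilbert--Schmidt norm.}
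\end{equation}

\subsection{The reference wave and its deformation}
Fix a smooth even $\zeta(s)\in[0,1]$, equal to $0$ near $\Sigma$ and to $1$ for $|s|\ge s_1$. For $0\le\mu\le h^J$ put
\[
\rho_\mu=(1+\mu\zeta)\rho,\qquad\beta_\mu=(1+\mu\zeta)^2\beta,\qquad
\D_\mu=p^{-1}\partial_s\,p\beta_\mu\partial_s,\qquad\D=\D_0 .
\]
Let $v_\mu=v$ on $\Sigma$. Outside $\Sigma$ define
\begin{equation}\label{vmu}
v_\mu^2=\frac{1-\rho_\mu^k}{1-Q_\mu},\qquad Q_\mu=-h^2\rho_\mu^{1/2}\D_\mu\rho_\mu^{-1/2}.
\end{equation}
Since $Q_0=h^2\bar\Delta A/(\bar v^2A)$, equation \eqref{ode} gives $v_0=v$ and $1-Q_0\ge c$. By \eqref{ode} and Lemma \ref{profile}(b), all derivatives $(h\partial_s)^j$ of $A$ and of $hA'/A$ are bounded. So $\|v_\mu-v\|_{C^j}\le C_j\mu h^{-j}$. Thus
\[
g=v_\mu^{-2}\big(\kappa^2dx^2+\beta_\mu^{-1}ds^2\big)
\]
is again of the form \eqref{metric}, with $\bar v,\bar\beta$ changed by $O(h)$ in $C^{J-1}$. From now on $g$ denotes this metric, and $q_\mu=k\rho_\mu^k/v_\mu^2$. Note that $\rho_\mu\,d\mathrm{vol}_g=\kappa\,pv_\mu^{-2}dx\,ds$.

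Suppose that $m=\kappa/h$ is an integer, and set
\[
\F(U)=-h^2\Delta_gU+(|U|^{2k}-1)U,\qquad V=\rho_\mu^{1/2}e^{imx}.
\]
As $p$ is independent of $x$, we have $\operatorname{div}(\rho_\mu\nabla x)=0$, so $\F(V)/V$ is real. It vanishes outside $\Sigma$ by \eqref{vmu}. On $\Sigma$, Lemma \ref{profile}(d) gives $\rho^k=1-v^2+\OO(h^2)$. Hence $\F(V)=h^2v_\mu^2f_0V$, where $f_0=\OO(1)$ is real, supported in $\Sigma$ and independent of $\mu$.

Write $\partial=\kappa^{-1}\partial_x$ and $[y,y']=\partial y\,\partial y'+\beta_\mu y_sy'_s$. For real $r,\varphi$ and $U=Ve^{r+i\varphi/h}$, a direct computation gives $\F(U)=v_\mu^2(F_1+ihF_2)U$, where
\begin{equation}\label{mad}
\begin{aligned}
F_1&=-h^2(\partial^2+\D_\mu)r-h^2[r,r]+[\varphi,\varphi]+2\partial\varphi+\tfrac1kq_\mu(e^{2kr}-1)+h^2f_0,\\
F_2&=-(\partial^2+\D_\mu)\varphi-2[r,\varphi]-2\partial r .
\end{aligned}
\end{equation}

\section{Approximate standing waves}\label{sec3}
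Let $s_*=s_e+2K\delta$ and $D=\{|s|\le s_*\}$. Double integrals are taken with respect to $dx\,ds$. For $z=z_1+iz_2$, defined on $D$ or on $M$, put
\[
\|z\|_H^2=\iint p\,\big(h^2|\partial z|^2+h^2|z_s|^2+\dd\,z_1^2+h^2z_2^2\big).
\]
We identify a pair $Y=(r,\varphi)$ with $z=r+i\varphi/h$. A real bilinear form $\mathfrak b$ is called \emph{$X$-nondegenerate} on a space $\mathcal E$ if
\[
\|z\|_H\le X\sup\{\mathfrak b(z,z'):z'\in\mathcal E,\ \|z'\|_H\le1\}\qquad\text{for all }z\in\mathcal E .
\]
Frequencies always refer to the variable $x$. Let $\mathcal E_K$ be the space of functions with frequencies in $[-K,K]$, and let $\Pi$ be the projection onto it. The main linear part of \eqref{mad} and its quadratic form are
\begin{align*}
\mathcal LY&=\big(-h^2\D r+2qr+2\partial\varphi,\ -\partial^2\varphi-\D\varphi-2\partial r\big),\\
\fa(Y)&=\iint p\,\big(h^2\beta r_s^2+2qr^2+4r\partial\varphi+(\partial\varphi)^2+\beta\varphi_s^2\big).
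\end{align*}
By \eqref{HS}, $\fa$ has norm at most $CK$ on $\mathcal E_K$.

\subsection{The choice of $\kappa$}
\begin{lemma}\label{low}
There is $\kappa\in I\cap h\mathbb N$ such that $\fa$ is $K^C$-nondegenerate on both spaces
\[
\Big\{Y\in\mathcal E_K(D):\iint p\varphi=0\Big\},\qquad
\Big\{z\in\mathcal E_K(M):\iint pv^{-2}z=0\Big\}.
\]
\end{lemma}

\begin{proof}
In either space we may regard $\varphi$ as defined modulo constants. Put $\varphi=\kappa\psi$ and $\fm(r)=\iint p(h^2\beta r_s^2+2qr^2)$. By \eqref{hardy}, $\fm(r)\asymp\|r\|_H^2$ on $\mathcal E_K$. Let $\mathcal R\psi$ maximize $4\iint pr\psi_x-\fm(r)$ among the admissible $r$. The maximum equals $\fm(\mathcal R\psi)$, and
\[
\fa=\fm(r+\mathcal R\psi)+\mathfrak b(\psi)+\kappa^2\iint p\beta\psi_s^2,\qquad
\mathfrak b(\psi)=\iint p\psi_x^2-\fm(\mathcal R\psi).
\]
The form $\mathfrak b$ does not depend on $\kappa$, and $\fm(\mathcal R\psi)+|\mathfrak b(\psi)|\le C\iint p\,\dd^{-1}\psi_x^2$.

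Suppose first that $\psi$ is independent of $s$. In $4\iint pr\psi_x$, the region $|s|\ge s_e$ contributes at most $C\delta^{1/2k}\fm(r)^{1/2}\|\psi_x\|_{L^2}$. Elsewhere $4r\psi_x-2qr^2\le2\psi_x^2/q$. Therefore
\[
\mathfrak b(\psi)\ge\iint_{|s|\le s_e}p\,(1-2/q)\psi_x^2-o(1)\|\psi_x\|^2_{L^2}\ge c\|\psi_x\|_{L^2}^2,
\]
by dominated convergence and \eqref{mean}.

In general, write $\psi=\psi(x,0)+\psi^1$ and complete the square in $\psi(x,0)$. The remaining form is $\langle(\kappa^2+T)\psi^1,\psi^1\rangle$, in the scalar product given by $\iint p\beta\psi_s^2$. The symmetric operator $T$ is independent of $\kappa$, and
\[
|\langle T\psi^1,\psi^1\rangle|\le CK^2\iint p\,\dd^{-1}(\psi^1)^2 .
\]
There are $O(K)$ Fourier modes, so by \eqref{weights} the trace norm of $T$ is at most $CK^3$. Hence $T$ has at most $CK^3$ eigenvalues in a small fixed neighborhood of $\{-\kappa^2:\kappa\in I\}$. Since $h\ll K^{-3}$, some $\kappa\in I\cap h\mathbb N$ puts $-\kappa^2$ at distance at least $cK^{-3}$ from the spectrum, for both spaces. The changes of unknowns above, and their inverses, have norms at most $K^C$.
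\end{proof}

We fix this $\kappa$.

\subsection{The linear problem}
On $D$, we say that a source $f=(f_1,f_2)$ has \emph{size} $X$ if $f_1$ and $\dd f_2$ are $\OO(X)$. We say that $Y=(r,\varphi)$ has size $X$ if
\[
\dd\,r,\quad\delta^2r_s,\quad h^2\D r,\quad\varphi,\quad\varphi_s,\quad\dd\,\D\varphi\qquad\text{are }\OO(X).
\]

\begin{lemma}\label{solver}
There is a linear map $\mathcal S$ with the following property. If $f$ is smooth and has size $1$, then $Y=\mathcal Sf$ has size $K^C$, $Y_s=0$ at $s=\pm s_*$, and $\mathcal LY=f+(0,\nu)+\OO(h^\infty)$ for some constant $\nu$.
\end{lemma}

\begin{proof}
Put $\nu=-\iint pf_2/\iint p=O(1)$. By \eqref{weights} and \eqref{HS}, the functional $Y'\mapsto\iint p\,f\cdot Y'$ is bounded for $\|\cdot\|_H$. Lemma \ref{low} gives $Y\in\mathcal E_K(D)$ with Neumann conditions such that
\begin{equation}\label{gal}
\Pi\mathcal LY=\Pi f+(0,\nu),\qquad\|Y\|_H\le K^C .
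\end{equation}

\noindent\textbf{Step 1. Derivatives in $x$.} The coefficients depend on $x$ only in $\Sigma$. So, for $j\ge1$ and $Y'\in\mathcal E_K$,
\begin{equation}\label{comm}
|\fa(\partial^jY,Y')|\le C_j\Big(1+\sum_{l<j}\|\partial^lY\|_{H(\Sigma)}\Big)\|Y'\|_H .
\end{equation}
Since $q>5/2$ for $|s|\le s_1$, the form $\fa$ is coercive on the elements of $\mathcal E_K$ supported there. For a cutoff $\chi(s)$ supported in $\{|s|<s_1\}$,
\[
\fa(\chi\partial^jY)=\fa(\partial^jY,\chi^2\partial^jY)+\iint p\beta\chi'^2\big(h^2(\partial^jr)^2+(\partial^j\varphi)^2\big).
\]
The last term is at most $C\|\partial^{j-1}Y\|^2_{H(\operatorname{supp}\chi)}$. Induction with nested cutoffs, equal to $1$ on $\Sigma$, gives $\|\partial^jY\|_{H(\Sigma)}\le C_j(1+\|Y\|_H)$. Now \eqref{comm} and Lemma \ref{low} give
\begin{equation}\label{tame}
\|\partial^jY\|_H\le C_jK^C,
\end{equation}
with an exponent independent of $j$.

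The operator $\Pi\beta\Pi$ is invertible on $\mathcal E_K$, uniformly in each $H^j(dx)$. Solving \eqref{gal} for $Y_{ss}$ on $\Sigma$, we bound $\partial^jY_{ss}$ by $C_jh^{-C}$ there, first in $L^2$ and then in $L^\infty$. As $(1-\Pi)\mathcal LY$ is supported in $\Sigma$, it is $\OO(h^\infty)$. So is $(1-\Pi)f$. This proves the stated equation.

\smallskip\noindent\textbf{Step 2. A barrier.} By Lemma \ref{profile}(b), $h^2\D(1/\dd)=O((\delta/\dd)^{3/2})$ for $|s|<s_e$. So, for large $C_0$, the function $y_0=\min(1/\dd,1/(C_0\delta))$ satisfies $(-h^2\D+2q)y_0\ge c\,1_{|s|\le s_e}$ weakly. Define an even function $y_1$, vanishing for $|s|\le s_e-\delta$, by
\[
h^2p\beta\,y_1'(s)=\chi_1(s)\int_s^{s_*}p\qquad(s\ge0).
\]
Here $\chi_1$ rises linearly from $0$ to $1$ on $[s_e-\delta,s_e]$ and is constant on either side. Then $-h^2\D y_1$ equals $1$ for $|s|>s_e$ and is bounded elsewhere, and $0\le y_1\le CK/\delta$. Hence $y=Cy_0+y_1$ satisfies the Neumann conditions and
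\[
(-h^2\D+2q)y\ge1,\qquad0<y\le CK/\dd .
\]

\noindent\textbf{Step 3. Uniform bounds.} Put
\[
\Phi_j=\max_{l\le j}\sup|\partial^l\varphi|,\qquad
\Xi_j=\max_{l\le j}\sup\big(\dd|\partial^lr|+\delta^2|\partial^lr_s|+h^2|\D\partial^lr|\big).
\]
Differentiate the first equation $j$ times. The commutators are supported in $\Sigma$ and are $O(\Xi_{j-1})$, so a constant is a barrier for them. For the other terms we use $y$ and Bernstein's inequality. This bounds $\dd\,\partial^jr$, and the equation then bounds $h^2\D\partial^jr$.

Any real $w$ with Neumann conditions satisfies $\delta^2|w_s|\le C\sup(\delta|w|+h^2|\D w|)$. To see this, integrate $p\D w$ outward from $s$ to a point within distance $\delta$ at which $|w_s|\le2\delta^{-1}\sup|w|$, and use \eqref{weights}. Altogether $\Xi_j\le C_jK^2(1+\Phi_j)+C_j\Xi_{j-1}$, so
\[
\Xi_j\le C_jK^2(1+\Phi_j).
\]
By \eqref{tame} and \eqref{weights}, $|\partial^j\varphi|\le C_jK^C$ for $|s|\le s_e$. For $s\ge0$ we have
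\begin{equation}\label{flux}
p\beta\varphi_s=-\int_s^{s_*}p\,\D\varphi,
\end{equation}
and similarly for $s\le0$. With the second equation, this gives $|\partial^j\varphi_s|\le C_jK^2(1+\Phi_j+\Xi_j)$ for $|s|\ge s_e$. Hence
\[
\Phi_j\le C_jK^C+C_jK^3\delta\,(1+\Phi_j+\Xi_j).
\]
Since $K^5\delta\to0$, we get $\Phi_j+\Xi_j\le C_jK^C$. The second equation now bounds $\dd\,\D\varphi$. Finally, \eqref{flux} and \eqref{weights} bound $\varphi_s$.
\end{proof}

\subsection{The nonlinear problem}
\begin{proposition}\label{approx}
For $0\le\mu\le h^J$ there is $U=Ve^{r+i\varphi/h}$, with $r,\varphi$ supported in $D$ and smooth in $\mu$, such that:
\begin{itemize}
\item[(a)] $r,\partial\varphi,\varphi_s$ and their $\mu$-derivatives are $\OO(K^Ch^{4/3})$;
\item[(b)] $F_1,F_2=\OO(h^N)$ for $|s|\le s_e+K\delta$;
\item[(c)] $F_1,hF_2$ and their $\mu$-derivatives are $\OO(K^Ch^{5/3})$ for $|s|\ge s_e+K\delta$.
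\end{itemize}
Moreover $h|\nabla U|\le C|U|\le C$, $\|U\|_{L^2}\asymp1$, $\|U\|_{H^1}\asymp h^{-1}$ and $\|\F(U)\|_{L^2}\le Ch^N$.
\end{proposition}

\begin{proof}
Write \eqref{mad} on $D$ as $(F_1,F_2)=\mathcal LY+h^2(f_0,0)+\mathcal N_\mu(Y)$. The linear terms in $\mathcal N_\mu$ multiply sizes by $h^2\delta^{-1}+\mu$. On pairs of size $K^Ch^2$, the nonlinear terms multiply the size of differences by $\delta^{-2}K^Ch^2=K^C\delta$. Define
\[
Y_0=0,\qquad Y_{j+1}=-\mathcal S\big(h^2(f_0,0)+\mathcal N_\mu(Y_j)\big).
\]
By Lemma \ref{solver} and induction, $Y_j$ and $\partial_\mu Y_j$ have size $K^Ch^2$, and $Y_{j+1}-Y_j$ has size $h^{1+j/2}$. After $2N$ steps, $(F_1,F_2)=(0,\nu)+\OO(h^N)$ for a constant $\nu$. The function $pe^{2r}F_2$ is a divergence, and its integral over $D$ vanishes by the Neumann condition. So $\nu=O(h^N)$.

Multiply $r$ and $\varphi$ by a cutoff in $s$, at scale $\delta$, which equals $1$ for $|s|\le s_e+K\delta$ and vanishes near $|s|=s_*$. Then (a) and (b) hold. In the rest of $D$ we have $|p'/p|\le CK/\delta$. So there the new functions $\D r$ and $\D\varphi$ are $\OO(K^C)$ and $\OO(K^C\delta)$ respectively, and $r_s=\OO(K^C\delta)$. The same holds for their $\mu$-derivatives. Substitution in \eqref{mad} gives (c). The last assertions follow, because $U=O(h^\infty)$ for $|s|\ge s_e+K\delta$.
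\end{proof}

\section{The linearized operator}\label{sec4}
Let $L$ be the differential of $\F$ at $U$, a symmetric real-linear operator. Put $\ell(z,z')=\kappa^{-1}\re\langle L(Uz),Uz'\rangle$. With $Xz=\partial z+[\varphi,z]$, we have
\[
L(Uz)=z\F(U)+v_\mu^2U\big(-h^2(\partial^2z+\D_\mu z+2[r,z])-2ihXz+2q_\mu e^{2kr}z_1\big).
\]
Also $\iint pe^{2r}Xy=\iint pe^{2r}F_2\,y$ for every $y$. Hence
\[
\ell(z)=\iint pe^{2r}\big(h^2[z,\bar z]+4hz_1Xz_2+2q_\mu e^{2kr}z_1^2+F_1|z|^2-2hF_2z_1z_2\big).
\]
Write $\ell=\ell^0+\ell^1+\ell^2$, where
\[
\ell^0(z)=\iint p\,\big(h^2|\partial z|^2+h^2\beta_\mu|z_s|^2+4hz_1\partial z_2+2q_\mu z_1^2\big)
\]
and $\ell^2$ consists of the terms containing $F_1,F_2$, integrated over $|s|\le s_e+K\delta$. By the definition of the norm and \eqref{hardy},
\begin{equation}\label{L2}
\iint pz_1^2+\iint_{|s|\ge s_e+K\delta}p|z|^2\le C\delta^{-1}\|z\|_H^2 .
\end{equation}
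So Proposition \ref{approx} gives
\begin{equation}\label{err}
|\ell^1(z)|+|\partial_\mu\ell^1(z)|\le h^{9/10}\|z\|_H^2,\qquad|\ell^2(z)|\le Ch^{N-2}\|z\|_H^2 .
\end{equation}
Finally, $4h|z_1\partial z_2|\le\frac9{10}h^2(\partial z_2)^2+\frac{40}9z_1^2$. Thus, if $z$ has mean zero in $x$,
\begin{equation}\label{garding}
(\ell^0+\ell^1)(z)\ge c\|z\|_H^2-C\iint_{|s|\ge s_1}pz_1^2 .
\end{equation}

\subsection{The choice of $\mu$}
Let $\mathcal E_>$ be the space of functions whose frequencies have modulus greater than $K/2$.

\begin{lemma}\label{high}
If $N\ge J+7$, there is $\mu\in[0,h^J]$ such that $\ell$ is $h^{-J-5}$-nondegenerate on $\mathcal E_>$.
\end{lemma}

\begin{proof}
Outside $\Sigma$, formula \eqref{vmu} gives
\[
\partial_\mu\log q_\mu=\frac{k\zeta}{(1+\mu\zeta)(1-\rho_\mu^k)}-\frac{\partial_\mu Q_\mu}{1-Q_\mu}.
\]
For $|s|\le s_1$ we have $\partial_\mu Q_\mu=O(h^2)$. For $|s|\ge s_1$ we have $Q_\mu=(1+\mu)^2Q_0$. By Lemma \ref{profile}(a),(d), $Q_0\to0$ uniformly for $s_1\le|s|\le s_*$. Beyond $s_*$, $q_\mu=O(h^\infty)$. Hence $\partial_\mu q_\mu\ge\frac12q\,1_{|s|\ge s_1}-Ch^2$. Also $\partial_\mu\beta_\mu\ge2\zeta\beta$. By \eqref{hardy},
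\[
\partial_\mu\ell^0(z)\ge c\delta\iint_{|s|\ge s_1}pz_1^2-Ch^{4/3}\|z\|_H^2 .
\]
We combine this with \eqref{err} and \eqref{garding}, noting that $h^{9/10}\ll\delta$. For a small $c_1>0$, the form $\tilde\ell=e^{c_1\delta\mu}(\ell^0+\ell^1)$ satisfies
\[
\partial_\mu\tilde\ell(z)\ge c\delta\|z\|_H^2\qquad\text{on }\mathcal E_> .
\]
So each min-max value of $\tilde\ell$, relative to $\|\cdot\|_H^2$, increases with speed at least $c\delta$.

The last term in \eqref{garding} is absorbed on frequencies larger than $C/h$. On each of the other modes its trace is $O(h^{-2})$, by \eqref{HS}. So all the min-max values except the first $Ch^{-3}$ exceed a positive constant. The set of $\mu$ for which one of them lies in $[-h^{J+4},h^{J+4}]$ has measure at most $Ch^{J+1}/\delta<h^J$. Take $\mu$ outside this set, and use \eqref{err} for $\ell^2$.
\end{proof}

We fix this $\mu$.

\subsection{Adding the damping}
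The damping contributes a skew-symmetric term, which is much larger than the gap in Lemma \ref{high}. We use the low modes as a barrier between positive and negative frequencies. Once these are separated, the new term has a sign.

Let $\lambda_0=1+h^2$. Let $\mathcal P$ be the orthogonal projection onto the complex orthogonal complement $U^\perp$ of $U$ in $L^2(M,g)$.

\begin{proposition}\label{inverse}
There is $N_0$, depending only on $J$ and $k$, such that for $N\ge N_0$ the operator
\[
\mathcal T=\mathcal P(L+i\lambda_0\Gamma):H^2\cap U^\perp\to U^\perp
\]
is invertible and $\|\mathcal T^{-1}\|\le h^{-N_0}$.
\end{proposition}

\begin{proof}
Put
\[
\fg(z,z')=\kappa^{-1}\lambda_0\re\langle i\Gamma Uz,Uz'\rangle,\qquad
\fc=\ell+\fg,\qquad\I(z)=\iint pe^{2r}v_\mu^{-2}z .
\]
Then $Uz\in U^\perp$ means $\I(z)=0$. The norms $\|z\|_H$ and $\|Uz\|_{H^1}$ are equivalent up to factors $h^{-C}$, and $\mathcal T$ is Fredholm of index zero. By elliptic regularity, it suffices to show that $\fc$ is $h^{-2J-C}$-nondegenerate on $\ker\I$.

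We begin with two observations. First, the $x$-derivatives of the coefficients of $\ell$ and $\I$ obey bounds with a fixed power of $h$. The iterated commutators of $\Gamma$ with $\partial_x$ are bounded on $L^2$, and $U=(1+\mu)^{1/2}Ae^{imx}$ on $\omega$. Therefore $\ell$ and $\fg$ are $O(h^\infty)$ on pairs of unit vectors whose frequencies differ in modulus by at least $cK$. Likewise, $\I$ is $O(h^\infty)$ on frequencies of modulus at least $cK$.

Second, for $z\in\mathcal E_K$, integration by parts in $x$ and \eqref{L2} give $\|aUz\|_{H^{-1}}\le Ch\delta^{-1/2}\|z\|_H$. With \eqref{err} this shows that
\begin{equation}\label{close}
\fc-\fa=O(h^{9/10})\qquad\text{on }\mathcal E_K .
\end{equation}
On the second space of Lemma \ref{low}, the map $z\mapsto z-\I(z)/\I(1)$ differs from the identity by $O(h^{9/10})$. So $\fc$ is $K^C$-nondegenerate on $\mathcal E_K\cap\ker\I$.

Now let $z\in\ker\I$ with $\|z\|_H=1$. Let $\epsilon\ge h^N$ be such that $|\fc(z,z')|\le\epsilon\|z'\|_H$ for $z'\in\ker\I$. Call a quantity \emph{negligible} if it is $O(h^{-C}\epsilon)$. Subtracting a constant from $z'$, we see that $\fc(z,z')$ is negligible for every unit vector $z'$ with $\I(z')=O(h^\infty)$.

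\smallskip\noindent\textbf{Step 1. The subsonic zone.} Let $\Psi=\chi(s)\psi(D_x/K)$. Here $\chi$ is smooth and supported in $\{|s|<s_1\}$, and $\psi$ is smooth, even, zero near $0$ and equal to $1$ near infinity. Let $\Psi'$ be of the same kind, with symbol $1$ near the support of the symbol of $\Psi$. Put $y=\Psi'z$.

The commutator of $\psi(D_x/K)$ with a coefficient gains a factor $K^{-1}$. So does the commutator of $\chi$ with $h\partial_s$, because $\|hy\|_{L^2}\le CK^{-1}\|y\|_H$. Hence, by \eqref{garding},
\[
c\|\Psi z\|_H^2\le\ell(\Psi z)=\fc(z,\Psi^2z)+O(K^{-1})\|\Psi'z\|_H^2+O(h^\infty).
\]
We iterate with nested cutoffs, a number of times which depends on $N$. It follows that $\Psi z$ is negligible.

\smallskip\noindent\textbf{Step 2. The barrier.} For an interval $G$, let $z_G$ be the part of $z$ with frequencies of modulus in $G$. Let $G\subset G'\subset[K/8,K]$, where $G'$ contains a $cK$-neighborhood of $G$. By Lemma \ref{low} there is a unit vector $y\in\mathcal E_K$ with
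\[
\|z_G\|_H\le K^C|\fa(z_G,y)|+O(h^\infty).
\]
By Step 1, $z_G$ and $z_{G'}$ are negligible on $\Sigma$. Outside $\Sigma$ the coefficients of $\fa$ do not depend on $x$. So $\fa(z_G,y)-\fa(z_{G'},y_G)$ is negligible. Also $\fc(z_{G'},y_G)=\fc(z,y_G)+O(h^\infty)$ is negligible. By \eqref{close},
\[
\|z_G\|_H\le h^{1/2}\|z_{G'}\|_H+O(h^{-C}\epsilon).
\]
Iterating, we find that $z_{[K/4,K/2]}$ is negligible.

\smallskip\noindent\textbf{Step 3. Low frequencies.} Let $z_{\rm lo}=z_{[0,K/4)}$. Split a unit vector of $\mathcal E_K\cap\ker\I$ at frequency $3K/8$ into a low part $y'$ and a high part $y''$. Then $\fc(z_{\rm lo},y'')$ and $\I(y')$ are $O(h^\infty)$. By Step 2, $\fc(z_{\rm lo},y')$ differs negligibly from $\fc(z,y')$, which is negligible. Since $\I(z_{\rm lo})=O(h^\infty)$, nondegeneracy shows that $z_{\rm lo}$ is negligible.

Thus $z$ differs negligibly from its component $y\in\mathcal E_>$, and $\fc(y,\cdot)$ is negligible on $\mathcal E_>$.

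\smallskip\noindent\textbf{Step 4. High frequencies.} Split the complex function $y=y_++y_-$ according to the sign of the frequency, and put $w_\pm=Uy_\pm$. Let $\chi(s)$ equal $1$ on $\omega$ and be supported in $\{\bar v>5/4\}$. In that region $L=-h^2\Delta_g-1+O(h^\infty)$, the metric is independent of $x$, and $w_+$ has frequencies larger than $m$. Since $h^2m^2g^{xx}=v_\mu^2>3/2$ there,
\[
\kappa\,\ell(y,\chi^2y_+)\ge\tfrac12\|\chi w_+\|_{L^2}^2-Ch^2\|\chi'w_+\|_{L^2}^2-O(h^\infty).
\]
Moreover $\fg(y,\chi^2y_+)=O(h^\infty)$. Indeed $\re\langle i\Gamma w_+,w_+\rangle=0$, and the frequencies of $w_+$ and $w_-$ on $\omega$ are at least $K$ apart. Iterating with nested cutoffs, we find that $\|w_+\|^2_{L^2(\omega)}$ is negligible.

Let $\mathcal Jy=iy_+-iy_-$. This is the multiplier $i\operatorname{sgn}D_x$, which acts on $y_1=\re y$ and $y_2=\im y$ separately. Write $(y_1,y_2)=\mathbf y+\overline{\mathbf y}$, where $\mathbf y$ has positive frequencies, and extend $\ell$ complex-bilinearly. By symmetry,
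\[
\ell(y,\mathcal Jy)=i\ell(\mathbf y,\mathbf y)-i\ell(\overline{\mathbf y},\overline{\mathbf y})=O(h^\infty),
\]
since only Fourier modes of order at least $K$ of the coefficients contribute. On the other hand,
\[
\fg(y,\mathcal Jy)=\kappa^{-1}\lambda_0\big(\langle\Gamma w_+,w_+\rangle-\langle\Gamma w_-,w_-\rangle\big).
\]
So $\langle\Gamma w_-,w_-\rangle$ is negligible as well. As $\Gamma\ge0$, the functional $\fg(y,\cdot)$ is $O(h^{-C}\epsilon^{1/2})$. Hence so is $\ell(y,\cdot)$ on $\mathcal E_>$. Lemma \ref{high} now gives $1=\|z\|_H\le h^{-J-C}(\epsilon+\epsilon^{1/2})$, that is, $\epsilon\ge h^{2J+C}$. For $N>2J+C$ this is the required nondegeneracy.
\end{proof}

\section{Failure of uniform stabilization}\label{sec5}
\subsection{A slowly varying solution}\label{sec51}
We cut $U$ off, at a fixed distance beyond $|s|=s_e$, so that it vanishes on $\omega$. This changes $U$ by $O(h^\infty)$ in $H^2$. So Proposition \ref{inverse}, with $N_0$ increased by one, and the norm bounds of Proposition \ref{approx} remain valid. Now $\Gamma U=0$. Put $\varrho=h^{N-1}$, so that $\|\F(U)\|_{L^2}\le\varrho$.

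\begin{proposition}\label{slow}
If $N$ is large in terms of $J$ and $k$, then \eqref{eq} has an $H^2$ solution such that
\[
\inf_{\xi\in\R}\|h^{1/k}u(t)-e^{i\xi}U\|_{H^2}\le\varrho^{1/2}\qquad\text{for }0\le t\le h^2\varrho^{-1/8}.
\]
\end{proposition}

\begin{proof}
Put $\tau=t/h^2$ and $u=h^{-1/k}e^{i\xi(\tau)}W(\tau)$, with $\dot\xi=\lambda_0+\lambda$. Equation \eqref{eq} becomes
\begin{equation}\label{W}
(i+\Gamma)\dot W+\F(W)-\lambda W+i(\lambda_0+\lambda)\Gamma W=0 .
\end{equation}
We look for $W=(1+y)U+w$, with $y$ real and $w\in U^\perp$. Since $\im\langle\F(W),W\rangle=0$, the component of \eqref{W} along $U$ is equivalent to
\[
\lambda=\frac{\re\langle\F(W),U\rangle}{(1+y)\|U\|_{L^2}^2},\qquad
\dot y=\mathcal G(y,w):=\frac{\im\langle\F(W),w\rangle}{(1+y)\|U\|_{L^2}^2}.
\]
We take the first relation as the definition of $\lambda(y,w)$. The remaining component is
\[
(i+\Gamma)\dot w+\mathcal Tw+y\,\mathcal PLU+\mathcal P\F(U)+\mathcal Q(y,w)=0,
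\]
where
\[
\mathcal Q(y,w)=\mathcal P\big(\F(W)-\F(U)-L(W-U)\big)-\lambda(y,w)(1-i\Gamma)w .
\]
The Laplacian cancels in the first bracket, so $\mathcal Q$ takes values in $H^2$.

Regard $\R\times(H^2\cap U^\perp)$ as a real space and complexify it. The maps $\mathcal G$ and $\mathcal Q$ are polynomials divided by $1+y$, so they extend holomorphically. They vanish at the origin. There is $B=h^{-N_1}$, with $N_1$ independent of $N$, such that their Lipschitz constants on the ball of radius $R'\in[\varrho,1/2]$ are at most $BR'$. We take $B$ so large that it also bounds $\|\mathcal T^{-1}\|$, $\|i+\Gamma\|$, $\|LU\|_{L^2}$ and $(1+\|U\|_{H^2})^{2k}$. Then we take $N$ so large that $B\le\varrho^{-1/20}$.

Let $T=\varrho^{-1/2}$ and $l=\lceil\varrho^{-1/4}\rceil$. Starting from $(y_0,w_0)=0$, define
\begin{align*}
y_{j+1}(\tau)&=\int_0^\tau\mathcal G(y_j,w_j),\\
w_{j+1}&=-\mathcal T^{-1}\big((i+\Gamma)\dot w_j+y_{j+1}\mathcal PLU+\mathcal P\F(U)+\mathcal Q(y_j,w_j)\big).
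\end{align*}
For $1\le j\le l$, let $e_j$ be the supremum of $|y_j-y_{j-1}|+\|w_j-w_{j-1}\|_{H^2}$ on the complex disk $|\tau|<T(2-j/l)$. Then $e_1\le B\varrho$. As long as the iterates stay in the ball of radius $2B\varrho$, Cauchy's estimate gives
\[
e_{j+1}\le C\big(B^4T\varrho+B^2l/T\big)e_j\le e_j/2 .
\]
So they do stay in that ball. They are real for real $\tau$.

Let $W$ and $\xi$ correspond to $(y_l,w_l)$. With $\mathcal G_j=\mathcal G(y_j,w_j)$ and $\mathcal Q_j=\mathcal Q(y_j,w_j)$, the left side of \eqref{W} equals
\[
i(\mathcal G_{l-1}-\mathcal G_l)U+(i+\Gamma)(\dot w_l-\dot w_{l-1})+\mathcal Q_l-\mathcal Q_{l-1}.
\]
Its $H^2$ norm is at most $2^{-l}$ for $0\le\tau\le T/2$.

It remains to compare $e^{i\xi}W$ with a true solution. The function $\tilde u(\tau)=h^{1/k}u(h^2\tau)$ must solve
\[
\partial_\tau\tilde u=-(i+\Gamma)^{-1}\big(h^2(1-\Delta_g)\tilde u+|\tilde u|^{2k}\tilde u\big).
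\]
We have $(i+\Gamma)^{-1}=-i+i\Gamma(i+\Gamma)^{-1}$, and the last term maps $L^2$ to $H^2$. So the right side is $ih^2(1-\Delta_g)\tilde u$, which generates a unitary group on $H^2$, plus a locally Lipschitz map of $H^2$. The Lipschitz constant is at most $CB$ within distance $1$ of the circle $\{e^{i\xi}U\}$.

Take $\tilde u(0)=W(0)$ and $\xi(0)=0$. Gronwall's inequality and continuation show that $\tilde u$ exists for $0\le\tau\le\varrho^{-1/8}$, and that
\[
\|\tilde u-e^{i\xi}W\|_{H^2}\le C\,2^{-l}\exp\big(CB\varrho^{-1/8}\big)\le\varrho .
\]
Here we used $\frac1{20}+\frac18<\frac14$. Since $\|W-U\|_{H^2}\le CB^2\varrho$, the proposition follows.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Let $\Theta_n$ be the set of $\theta\in\Theta$ for which \eqref{eq}, with the metric $g_\theta$, has an $H^2$ solution satisfying $R_n>n$ and \eqref{trap}.

The set $\Theta_n$ is open. Indeed, if $g_j\to g$ in $C^\infty$, the groups $e^{it\Delta_{g_j}}$ converge strongly on $H^2$, locally uniformly in $t$. The remaining terms in the formulation used above converge uniformly on bounded sets. By Duhamel's formula, the solutions with a fixed initial datum converge in $H^2$ on every compact interval of existence of the limit. The inequalities defining $\Theta_n$ are strict, so they persist.

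The set $\Theta_n$ is also dense. Given $\theta\in\Theta$, choose $I$ short and $J$ large. Then choose $N$ large in terms of $J$, $k$ and $n$, and finally let $h$ be small. The metric selected in Lemmas \ref{low} and \ref{high} has $\kappa\in I$, and its other parameters are within $O(h)$ of those of $\theta$ in $C^{J-1}$. The solution of Proposition \ref{slow} has $R=\|u(0)\|_{H^1}\asymp h^{-1-1/k}$. Up to time $h^2\varrho^{-1/8}$, the relative changes of its energy and of its $H^1$ norm are $O(\varrho^{1/2})$. For large $N$ this time exceeds $R^n$, and these changes are smaller than $R^{-n}$. So \eqref{trap} holds.

By Baire's theorem, $\bigcap_n\Theta_n$ is dense in $\Theta$. By Proposition \ref{geo}(i), any of its elements gives the required metric. \qed

\section{Concluding remarks and open problems}\label{sec6}
The classical multiplier method shows that the phenomenon depends on the geometry. Suppose that a smooth vector field $X$ satisfies $\langle\nabla_\xi X,\xi\rangle\ge|\xi|^2$ outside a compact subset of $\{a\ne0\}$. For an $H^2$ solution, take the real scalar product of \eqref{eq} with $Xu+\frac12(\operatorname{div}X)u+C_0a^2u$, where $C_0$ is large, and integrate over $[0,T]$. Using \eqref{energy} and $\|u\|_{L^2}^2\le CE^{1/(k+1)}$, one finds for $E(u(0))\ge1$ that
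\[
T\,E(u(T))\le C(1+T)E(u(0))^{3/4}+C\sqrt T\,E(u(0)).
\]
So all large solutions lose half of their energy within a fixed time. On a circle such a field exists whenever $a\not\equiv0$, and therefore Theorem \ref{main} has no analogue in dimension one.

The following questions are not settled here.

\smallskip\noindent
\textbf{Problem $\mathcal A$:} Does Theorem \ref{main} hold for the orders $\sigma>2$ considered in \cite{CP}? Our proof uses the exact identities \eqref{vmu} and \eqref{mad}, which are specific to $\sigma=2$.

\smallskip\noindent
\textbf{Problem $\mathcal B$:} Under $(\mathcal A)$, is the time needed to halve the energy at most $\exp(R^C)$ for large $R$? By Theorem \ref{main}, it need not be bounded by any power of $R$.

\smallskip\noindent
\textbf{Problem $\mathcal C$:} Can the same behavior occur under $(\mathcal A)$ on a real analytic surface, or when $(\mathcal B)$ also holds?

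\end{document}
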